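# Action-Persistent Policy Iteration Has a Period-Independent Iteration Bound for Separated Rewards and Most Discount Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the action variables of a Markov decision process are updated at different frequencies, the pattern of updates repeats only after $L$ steps, the least common multiple of the persistences. Lee, Lee and Kim proved that Action-Persistent Policy Iteration (AP-PI) converges to an optimal policy, and general results on policy iteration give an iteration bound linear in $L$. We remove the dependence on $L$ under two conditions: the rewards of distinct actions at a state differ by at least $\rho$, and the discount factor lies in $[1/2,1-1/H]$ outside a set of measure $\delta$. With $n$ state-action pairs and rewards in $[0,1]$, AP-PI then reaches an exactly optimal policy in $O(n^4H^2\log^3(nH/(\rho\delta)))$ iterations, simultaneously for all persistence vectors. Under the same conditions, it converges at a doubly exponential rate on every update schedule, and its iteration count on an arbitrary $L$-periodic schedule is at most logarithmic in $L$. Examples show that this logarithm is necessary, and that dropping either condition restores the linear dependence on $L$.

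## 1 Introduction

A controller often drives several devices that accept new commands at different rates. If device $i$ holds each command for $c^i$ steps, the set of devices that can be commanded changes with period $L=\operatorname{lcm}(c^1,\dots,c^m)$. This period can be large even for a small system: persistences $97$, $101$ and $103$ give $L>10^6$.

Lee, Lee and Kim [1] formalized this problem and introduced AP-PI, which maintains one decision rule for each of the $L$ phases. Their main result [1, Theorem 3] states that AP-PI converges to an optimal action-persistent policy. It gives no rate. Scherrer's bound for policy iteration [5] supplies $O(LnH\log H)$ iterations, where $n$ is the number of state-action pairs and $H$ bounds the effective horizon. This is the best earlier bound for exact convergence of AP-PI that we know.

We show that the factor $L$ is due to degenerate instances. Call the rewards *separated* if distinct actions at the same state have distinct rewards. The table gives the worst-case dependence of the iteration count on $L$, with the other parameters fixed. "Most" means all discount factors in $[1/2,1-1/H]$ outside a set of prescribed measure $\delta$ that does not depend on the schedule.

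| Rewards | Discount factors | Update schedules | Iterations | Reference |
|---|---|---|---|---|
| arbitrary | all, or most | integer persistences | $\Theta(L)$ | [5], Theorem 4 |
| separated | all | integer persistences | $\Theta(L)$ | [5], Theorem 4 |
| separated | most | all $L$-periodic schedules | $\Theta(\log L)$ | Theorems 2, 5 |
| separated | most | all persistence vectors | $O(1)$ | **Theorem 3** |

The last row is our main result. Its constant is polynomial in $n$ and $H$, and polylogarithmic in $1/\delta$ and the inverse reward separation. It concerns the unmodified algorithm and makes no assumption on the transitions. It also covers real, possibly incommensurate persistences, for which no period need exist.

Two consequences follow. When the rewards and the discount factor are randomly perturbed, the expected iteration count is polynomial, even if the persistences are chosen after the perturbation. Also, under the conditions of the last row, an exactly optimal action can be computed with polynomially many arithmetic operations, without visiting the $L$ phases.

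## 2 Related Work

**Multiple control frequencies.** Emami et al. [2] extend the convergence theorem of [1] to periodic environments with cooperative, fully observing agents. Their theorem is also qualitative.

**Complexity of policy iteration.** For a fixed discount factor, strongly polynomial bounds were proved by Ye [3] and improved by Hansen et al. [4] and Scherrer [5]. Without a bound on the horizon, exponentially many iterations can occur [6], even with deterministic transitions [7]. The upper bounds apply to our problem through a phase-augmented MDP whose size is proportional to $L$, as do recent randomized exact solvers [8]. Puterman and Brumelle [9] obtain superlinear convergence under regularity conditions by viewing policy iteration as Newton's method. Our rate comes instead from the scarcity of near ties in time.

**Perturbed instances.** Christ and Yannakakis [10] prove smoothed lower bounds for policy iteration. Loff and Skomra [11] and Asadi et al. [12] give smoothed polynomial algorithms for deterministic games with randomly perturbed payoffs. In our problem the same $n$ rewards recur in every phase, so the amount of randomness does not grow with the augmented MDP.

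**Earlier ideas used here.** That a unique optimal decision can be found by finite lookahead is classical in the theory of forecast horizons [13, 14]. We need a polynomial bound on this lookahead that is uniform over schedules. Our proof of it follows a scheme from the study of piecewise contractions [15, 16]: show that there are few itineraries, then exclude a small set of parameters for each. We also use Wronskians to control linear combinations of functions, as in [17], and a standard minimum-modulus argument, related to estimates in [18]. Our lower bounds build on the familiar stopping problem in which policy iteration corrects one decision per iteration.

## 3 Preliminaries

### 3.1 Factored-action MDPs and schedules

A factored-action MDP (FA-MDP) has a finite state set $\mathcal S$, a finite action set $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^m$ with each $|\mathcal A^i|\ge2$, a transition kernel $P$, rewards $R(s,a)\in[0,1]$, and a discount factor $\gamma$. Put $n=|\mathcal S||\mathcal A|$, so that $m\le\log_2n$. We view $R$ and action-value functions as column vectors in $\mathbb R^n$.

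A *schedule* is a sequence of sets $U_t\subseteq\{1,\dots,m\}$, $t\ge0$, listing the variables that may change at time $t$. After action $a$, the actions available at time $t$ are
$$\mathcal A_t(a)=\{b\in\mathcal A: b^i=a^i\text{ for all }i\notin U_t\}.$$

**Definition 1.** A schedule is *multi-frequency* if there are real persistences $c^i\ge1$ and real offsets $o^i$ such that $i\in U_t$ exactly when $(t-1,t]$ meets $o^i+c^i\mathbb Z$.

The setting of [1] is the case of integer persistences and zero offsets. There $\mathcal A_t(a)$ is the range of their projection $\Gamma^c_{t,a}$.

### 3.2 Action-persistent policy iteration

A decision rule $\psi:\mathcal A\times\mathcal S\to\mathcal A$ defines the stochastic matrix
$$M_\psi\big((s,a),(s',b)\big)=P(s'\mid s,a)\,\mathbf 1[b=\psi(a,s')].$$
Let $\mathcal M$ be the set of these matrices. It has at most $|\mathcal A|^n$ elements and does not depend on $\gamma$.

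A policy is a sequence of decision rules with $\pi_t(a,s)\in\mathcal A_t(a)$. Its values and the optimal values are the unique bounded solutions of
$$Q_t^\pi=R+\gamma M_{\pi_{t+1}}Q^\pi_{t+1},\qquad Q_t^*=\mathcal T_tQ^*_{t+1},$$
where
$$(\mathcal T_tQ)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{b\in\mathcal A_{t+1}(a)}Q(s',b).$$
By standard discounted dynamic programming [19], applied with the time and previous action included in the state, $Q^*$ is also optimal among randomized history-dependent policies that obey the schedule.

Starting from any $\pi^0$, AP-PI evaluates $Q^k=Q^{\pi^k}$ exactly and chooses
$$\pi_t^{k+1}(a,s)\in\arg\max_{b\in\mathcal A_t(a)}Q_t^k(s,b)\qquad\text{for all }t,a,s.$$
For a periodic schedule and periodic policies, only one period is stored, as in [1]. For an aperiodic schedule, this is an iteration on infinite sequences. Write
$$e_k(t)=\|Q_t^*-Q_t^k\|_\infty,\qquad e_k=\sup_te_k(t).$$
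The *number of iterations* of a run is the least $k$ with $e_k=0$. A statement about *every run* covers all initial policies and all ways of breaking ties.

### 3.3 Separation

For $Q\in\mathbb R^n$, let
$$\operatorname{gap}(Q)=\min_{s,\ a\ne b}|Q(s,a)-Q(s,b)|.$$
The rewards are *$\rho$-separated* if $\operatorname{gap}(R)\ge\rho>0$. Throughout, $H>2$, $\delta\in(0,1)$, and
$$I=[1/2,\,1-1/H],\qquad \lambda=\log(2nH/\rho).$$
Logarithms are natural unless marked, measure is Lebesgue measure, and implied constants in theorems and proofs are absolute.

## 4 Convergence of Action-Persistent Policy Iteration

In each theorem of this section, the exceptional set depends only on $P,R,\rho,H,\delta$. Proofs are in the appendices.

### 4.1 A superlinear rate on every schedule

The usual analysis gives $e_{k+1}\le\gamma e_k$, since an improvement step carries information back by at least one time step. Exact evaluation carries it further, through any stretch of times at which the policy is already optimal. Once the error is small, only near ties of $Q^*$ can interrupt such a stretch.

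We show that near ties are scarce. If $n$ of them occur in a window of time, the values at the end of the window can be eliminated. What remains is a polynomial that nearly vanishes at $\gamma$, and for most $\gamma$ this is impossible.

**Theorem 1.** *Let the rewards be $\rho$-separated. There are*
$$k_0=O\big(n^3H^2\lambda^2+n^2H^2\lambda\log(1/\delta)\big),\qquad \nu=\Omega\big(1/(n^3H^2\lambda^2)\big)$$
*such that, for all $\gamma\in I$ outside a set of measure at most $\delta$, every run of AP-PI on every schedule satisfies*
$$e_{k+n}\le e_k^{1+\nu}\qquad\text{for all }k\ge k_0.$$

### 4.2 Exact optimality

AP-PI finds the optimal policy once its error is below every gap of $Q^*$. For an arbitrary $L$-periodic schedule and most $\gamma$, these gaps are at worst exponentially small in $L$. Theorem 1 turns this into a logarithmic iteration bound.

**Theorem 2.** *Let the rewards be $\rho$-separated. For all $\gamma\in I$ outside a set of measure at most $\delta$, and for every $L\ge1$, every run of AP-PI on every $L$-periodic schedule takes*
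$$O\big(n^4H^2\lambda^2\log(2L)+n^2H^2\lambda\log(1/\delta)\big)$$
*iterations.*

Multi-frequency schedules have very few distinct windows of a given length. This lets us bound their gaps without reference to a period.

**Theorem 3 (main result).** *Let the rewards be $\rho$-separated. For all $\gamma\in I$ outside a set of measure at most $\delta$, every run of AP-PI on every multi-frequency schedule takes*
$$O\big(n^4H^2\lambda^3+n^2H^2\lambda\log(1/\delta)\big)$$
*iterations.*

Up to logarithmic factors, this is smaller than $LnH\log H$ once $L$ exceeds $n^3H$. The dependence on $\rho$ and $\delta$ is polylogarithmic, so even exponentially small noise gives a polynomial bound.

**Corollary 1.** *Fix any $P$. Draw the rewards $R(s,a)\in[0,1]$ and $\gamma\in I$ independently, with densities at most $\phi$. Let $\kappa$ be the supremum of the number of iterations over all integer persistence vectors and all runs on $L$-periodic policies. Then*
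$$\mathbb E\kappa=O\big(n^4H^2\log^3(nH\phi)\big).$$

One iteration of AP-PI still visits all $L$ phases. The proof of Theorem 3 also shows how to act optimally without doing so.

**Corollary 2.** *Let the rewards be $\rho$-separated. There is*
$$K=O\big(n^5H^5\lambda^5+n^2H^3\lambda^2\log(1/\delta)\big)$$
*such that, for all $\gamma\in I$ outside the exceptional set of Theorem 3, every multi-frequency schedule and every $t$, the rule that is greedy for $\mathcal T_t\cdots\mathcal T_{t+K-1}0$ is greedy for $Q_t^*$. Given $U_t,\dots,U_{t+K}$, this optimal rule is computed in $O(Kn^2)$ arithmetic operations.*

## 5 Lower Bounds

Both hypotheses of Theorem 3 are needed, already for two states.

**Theorem 4.** *Suppose AP-PI keeps the current action in a tie. For $\sigma\in[0,1]$ and $\gamma_0\in(1/2,1)$, there is an FA-MDP with two states, two binary action variables and $\operatorname{gap}(R)=\sigma\gamma_0/5$ with the following property. For every $\gamma\in(1/2,\gamma_0]$ and $L\ge2$, some run with $c=(1,L)$ takes at least*
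$$\max\{d\le L-1:\ \gamma^d>\sigma(\gamma_0-\gamma)\}$$
*iterations. For $\sigma=0$, the FA-MDP does not depend on $\gamma_0$.*

This has three consequences.

- With $\sigma=0$, one FA-MDP with tied rewards needs $L-1$ iterations for every $\gamma\in(1/2,1)$.
- With $\sigma=1$, any prescribed $\gamma=\gamma_0$ admits a $1/10$-separated instance that needs $L-1$ iterations.
- Let $H\ge4$, $\rho\le1/10$ and $\delta\le1/(4H)$, and take $\sigma=10\rho$, $\gamma_0=1-1/H$. A set of measure $\delta$ misses some $\gamma\in[\gamma_0-2\delta,\gamma_0]$, and there $\log(1/\gamma)\le3/H$. So no bound of the kind in Theorem 3 can be smaller than $(H/3)\log(1/(20\rho\delta))-1$.

The restriction to multi-frequency schedules is needed as well.

**Theorem 5.** *There is an FA-MDP with twelve states, two binary action variables and $1/4$-separated rewards with the following property. For every $\gamma\in[3/4,1)$ and $L\ge160$, some run on some $L$-periodic schedule satisfies*
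$$e_k\ge\gamma^{160\cdot2^k}/32\qquad\text{for }0\le k<\lfloor\log_2(L/80)\rfloor.$$

Thus the order $\log L$ in Theorem 2 is sharp, and so is the doubly exponential form of the rate in Theorem 1.

## 6 Discussion and Conclusion

For separated rewards and most discount factors, a single polynomial bounds the number of AP-PI iterations for all control frequencies. The dependence on $L$ is sharp in each row of the table in Section 1. We do not claim that the exponents of $n$ and $H$ are sharp. The upper bounds also do not certify any particular discount factor, and by Theorem 4 no value in $(1/2,1)$ works for all instances with separated rewards. Whether similar bounds hold with approximate evaluation remains open.

## Appendix A  Proof of Theorem 1

We begin with two estimates for the set on which a function is small. Put $r=1-1/(2H)$. We use $\lambda>2$ and $|\mathcal M|\le e^{n\lambda}$ without further comment.

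**Lemma 1.** *Let $f$ be analytic in the open unit disc. Suppose $|f|\le B$ on $|z|\le r$ and $|f(0)|\ge Be^{-\Lambda}$, where $B,\Lambda\ge1$. Put $N=4H\Lambda$. For $\mu\in(0,1]$, the set*
$$\{x\in I:\ |f(x)|<(\mu/(220N))^N\}$$
*has measure at most $\mu$.*

*Proof.* Let $F(z)=f(rz)/B$, and let $z_i$ be its finitely many zeros in the open unit disc, with multiplicity. Dividing by their Blaschke product and using the maximum principle gives
$$-\log|F(y)|=h(y)+\sum_ig_i(y),\qquad g_i(y)=\log\left|\frac{1-\bar z_iy}{y-z_i}\right|,$$
where $h$ is nonnegative and harmonic. At $y=0$ this yields
$$h(0)+\sum_i\log(1/|z_i|)\le\Lambda.\tag{1}$$

For $x\in I$, put $y=x/r$. Since $x\le r^2$, we have $1-y\ge1/(2H)$. Harnack's inequality gives $h(y)\le4Hh(0)$.

If $1-|z_i|\le1/(4H)$, then $|y-z_i|\ge(1-y)/2$, and
$$g_i(y)=\frac12\log\left(1+\frac{(1-y^2)(1-|z_i|^2)}{|y-z_i|^2}\right)\le\frac{8(1-|z_i|)}{1-y}\le16H\log\frac1{|z_i|}.$$

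By (1), there are at most $N$ other zeros. Put $d=\mu/(2N)$. Outside a set of $x$ of measure at most $\mu$, each of them satisfies $|x-rz_i|\ge d$, and hence $g_i(y)\le\log(2/d)$. For these $x$,
$$-\log|F(y)|\le16H\Lambda+N\log(2/d)=N\log(2e^4/d).$$
The claim follows from $2e^4<110$ and $B\ge1$. ∎

The next lemma treats polynomials of degree less than $w$. Its point is that the coefficient of $\log(1/\mu)$ does not grow with $w$.

**Lemma 2.** *Let $0\le t_1<\dots<t_n<w$ be integers. Let $h_j$ be a real polynomial of degree less than $w-t_j$, with coefficients in $[-1,1]$ and $|h_j(0)|\ge\rho$. Let*
$$f(z)=\sum_{j=1}^n\alpha_jz^{t_j}h_j(z),\qquad\alpha\in\mathbb R^n,\quad\max_j|\alpha_j|=1.$$
*For $\mu\in(0,1]$, define $\eta$ by*
$$\log(1/\eta)=w+C_0Hn^2\lambda\big(\lambda+\log(w/\mu)\big),$$
*where $C_0$ is a sufficiently large absolute constant. Then $\{x\in I:|f(x)|\le\eta\}$ has measure at most $\mu$.*

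*Proof.* Write $h_j(z)=\sum_uh_{j,u}z^u$, and let $(x)_i=x(x-1)\cdots(x-i+1)$. For $0\le i<n$ and $1\le j\le n$, set
$$Y_{ij}(z)=z^{i-t_j}\frac{d^i}{dz^i}\big(z^{t_j}h_j(z)\big)=\sum_uh_{j,u}(t_j+u)_i\,z^u.$$
Let $\Delta(x_1,\dots,x_n)=\prod_{i<j}(x_j-x_i)$. Since $\det[(x_j)_i]=\Delta(x)$, multilinearity in the columns gives
$$W(z):=\frac{\det Y(z)}{\Delta(t)}=\sum_{u_1,\dots,u_n\ge0}\frac{\Delta(t+u)}{\Delta(t)}\prod_jh_{j,u_j}z^{u_j}.$$
In particular, $|W(0)|\ge\rho^n$. The $t_j$ are distinct integers, so
$$\left|\frac{\Delta(t+u)}{\Delta(t)}\right|\le\prod_{i<j}(1+|u_j-u_i|)\le\prod_j(1+u_j)^{n-1}.$$
Moreover, $\sum_{u\ge0}(1+u)^{n-1}r^u\le(n-1)!\,(1-r)^{-n}\le(2nH)^n$. Thus Lemma 1 applies to $W$ with
$$B=(2nH)^{n^2},\qquad\Lambda=n^2\lambda,\qquad N=4Hn^2\lambda.$$

Suppose that $\{x\in I:|f(x)|\le\eta\}$ has measure greater than $\mu$. Since $\deg f<w$, this set has at most $w$ components. It therefore contains an interval $J$ of length greater than $\mu/w$. Markov's inequality states that $\max_J|p'|\le2(\deg p)^2|J|^{-1}\max_J|p|$ for every real polynomial $p$. Applying it repeatedly gives
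$$|f^{(i)}(x)|\le\eta\,(2w^3/\mu)^n\qquad(x\in J,\ i<n).$$

Choose $j$ with $|\alpha_j|=1$, and let $x\in J$. Replace column $j$ of $Y(x)$ by the sum over $l$ of $\alpha_lx^{t_l-t_j}$ times column $l$. This preserves the absolute value of the determinant. The new column has entries $x^{i-t_j}f^{(i)}(x)$, and all other entries have absolute value at most $w^n$. Since $x\ge1/2$ and $\Delta(t)\ge1$,
$$|W(x)|\le n!\,w^{n^2}\,2^w\,\eta\,(2w^3/\mu)^n\qquad(x\in J).$$

On the other hand, Lemma 1 with $\mu/w$ in place of $\mu$ gives a point of $J$ where $|W|\ge(\mu/(220Nw))^N$. Hence
$$\log\frac1\eta\le w+n\log n+n^2\log w+n\log\frac{2w^3}\mu+N\log\frac{220Nw}\mu.$$
As $\log(220N)=O(\lambda)$, this contradicts the definition of $\eta$ when $C_0$ is large. ∎

Call $Q_0,\dots,Q_w\in\mathbb R^n$ a *chain at $\gamma$* if there are $M_1,\dots,M_w\in\mathcal M$ with $Q_t=R+\gamma M_{t+1}Q_{t+1}$ for $0\le t<w$. The last vector is arbitrary. Consecutive optimal values form a chain, for any schedule and for a finite or infinite horizon.

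For a sufficiently large absolute constant $C_1\ge1$, put
$$\beta=C_1Hn^3\lambda^2,\qquad\beta_0=C_1Hn^2\lambda\log(1/\delta),\qquad\varepsilon_w=e^{-\beta w-\beta_0}.$$

A *comparison* is a row vector $v$ such that $vQ=Q(s,a)-Q(s,b)$ for some fixed $s$ and $a\ne b$. There are at most $n^2$ comparisons. Each satisfies $v\mathbf 1=0$, and $|vMR|\le1$ for every stochastic matrix $M$. For $\rho$-separated rewards, also $|vR|\ge\rho$.

**Lemma 3.** *Let the rewards be $\rho$-separated. There is a set $E_1\subset I$ of measure at most $\delta/2$ such that, for every $\gamma\in I\setminus E_1$, every $w\ge1$ and every chain $Q_0,\dots,Q_w$ at $\gamma$, at most $n-1$ indices $t<w$ satisfy $\operatorname{gap}(Q_t)\le\varepsilon_w$.*

*Proof.* The claim is trivial for $w<n$, so fix $w\ge n$. A *configuration* consists of matrices $M_1,\dots,M_w\in\mathcal M$, times $0\le t_1<\dots<t_n<w$, and comparisons $v_1,\dots,v_n$. There are at most $e^{n\lambda w}2^wn^{2n}\le e^{4n\lambda w}$ configurations. For each, define
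$$h_j(z)=\sum_{u=0}^{w-1-t_j}z^u\,v_jM_{t_j+1}\cdots M_{t_j+u}R,\qquad\ell_j=v_jM_{t_j+1}\cdots M_w,$$
where an empty product is the identity.

The $n$ row vectors $\ell_j$ all annihilate $\mathbf 1$, so they are linearly dependent. Fix $\alpha$ with $\sum_j\alpha_j\ell_j=0$ and $\max_j|\alpha_j|=1$. This choice depends on the configuration but not on $\gamma$. The polynomial $f(z)=\sum_j\alpha_jz^{t_j}h_j(z)$ satisfies the hypotheses of Lemma 2.

Apply that lemma with $\mu=\delta\,2^{-w-1}e^{-4n\lambda w}$. Then $\log(w/\mu)=O(n\lambda w)+\log(1/\delta)$, so $n\varepsilon_w\le\eta$ if $C_1$ is large. Let $E_1$ be the union of the sets $\{x\in I:|f(x)|\le n\varepsilon_w\}$ over all $w$ and all configurations. Its measure is at most $\sum_{w\ge1}\delta2^{-w-1}=\delta/2$.

Now suppose a chain at $\gamma$ has $n$ indices $t_1<\dots<t_n<w$ with gap at most $\varepsilon_w$. Choose comparisons with $|v_jQ_{t_j}|\le\varepsilon_w$, and consider the resulting configuration. Unrolling the chain gives
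$$\gamma^{t_j}v_jQ_{t_j}=\gamma^{t_j}h_j(\gamma)+\gamma^w\ell_jQ_w.$$
Multiply by $\alpha_j$ and sum. The terms containing $Q_w$ cancel, so
$$|f(\gamma)|=\Big|\sum_j\alpha_j\gamma^{t_j}v_jQ_{t_j}\Big|\le n\varepsilon_w.$$
Thus $\gamma\in E_1$. ∎

We next describe how errors propagate. Part (i) of the following lemma is the standard policy improvement argument; compare [1, Theorem 2].

**Lemma 4.** *For every run on every schedule:*

*(i) $Q^k\le Q^{k+1}\le Q^*$ and $e_{k+1}(t)\le\gamma e_k(t+1)$.*

*(ii) If $\operatorname{gap}(Q^*_{t+1})>e_k$, then $e_{k+1}(t)\le\gamma e_{k+1}(t+1)$.*

*Proof.* Let $M$ be the matrix of $\pi^{k+1}_{t+1}$. Greediness gives
$$Q_t^{k+1}-Q_t^k\ge\gamma M\big(Q_{t+1}^{k+1}-Q_{t+1}^k\big).$$
Iterating in $t$ and using boundedness shows that $Q^{k+1}\ge Q^k$. Consequently,
$$\mathcal T_tQ^*_{t+1}=Q_t^*\ge Q_t^{k+1}\ge R+\gamma MQ^k_{t+1}=\mathcal T_tQ^k_{t+1}.$$
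Since $\mathcal T_t$ is a $\gamma$-contraction, (i) follows.

In (ii), the entries of $Q^*_{t+1}-Q^k_{t+1}$ lie in $[0,e_k]$. The two vectors therefore give the same strict order on the actions at each state. Hence $\pi^{k+1}_{t+1}$ is greedy for $Q^*_{t+1}$, and $Q_t^*-Q_t^{k+1}=\gamma M(Q^*_{t+1}-Q^{k+1}_{t+1})$. ∎

**Proof of Theorem 1.** Let $\gamma\in I\setminus E_1$. We first show that
$$e_k\le\varepsilon_w\quad\Longrightarrow\quad e_{k+n}\le\gamma^we_k.\tag{2}$$
Assume $e_k\le\varepsilon_w$. For $j\ge k+1$ we have $e_{j-1}\le\varepsilon_w$, so Lemma 4 gives
$$e_j(\tau)\le\begin{cases}\gamma\,e_j(\tau+1)&\text{if }\operatorname{gap}(Q^*_{\tau+1})>\varepsilon_w,\\ \gamma\,e_{j-1}(\tau+1)&\text{otherwise.}\end{cases}$$
Start at $(j,\tau)=(k+n,t)$ and apply this $w$ times. By Lemma 3 for the chain $Q^*_{t+1},\dots,Q^*_{t+w+1}$, the second case occurs at most $n-1$ times. So $j\ge k+1$ throughout, and $e_{k+n}(t)\le\gamma^we_k$. This proves (2).

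Set
$$k_0=\lceil H(2\beta+2\beta_0+\log H)\rceil,\qquad\nu=1/(2\beta H).$$
For $k\ge k_0$, Lemma 4(i) and $\gamma\le e^{-1/H}$ give $e_k\le H\gamma^k\le e^{-2(\beta+\beta_0)}$. If $e_k=0$, there is nothing to prove. Otherwise, put $x=\log(1/e_k)$ and $w=\lfloor(x-\beta_0)/\beta\rfloor$. Then $e_k\le\varepsilon_w$ and $w\ge x/(2\beta)\ge1$. By (2),
$$e_{k+n}\le e^{-w/H}e_k\le e_k^{1+\nu}.\qquad∎$$

## Appendix B  Proof of Theorem 2

In this appendix and the next, the rewards are $\rho$-separated. We first convert a gap bound into an iteration bound.

**Lemma 5.** *Let $\gamma\in I\setminus E_1$ and $X\ge1$. If $\operatorname{gap}(Q_t^*)\ge e^{-X(\beta+\beta_0)}$ for all $t$, then every run takes*
$$O\big(n^4H^2\lambda^2\log(2X)+n^2H^2\lambda\log(1/\delta)\big)$$
*iterations.*

*Proof.* The proof of Theorem 1 gives
$$e_{k_0+jn}\le\exp\big(-2(\beta+\beta_0)(1+\nu)^j\big).$$
For $j=\lceil2\nu^{-1}\log X\rceil$, we have $(1+\nu)^j\ge X$. With $k=k_0+jn$, the error $e_k$ is then smaller than every gap. Lemma 4(ii) gives $e_{k+1}\le\gamma e_{k+1}$, so $e_{k+1}=0$. ∎

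We shall apply Lemma 1 to finite or infinite sums
$$f(z)=\sum_{u\ge0}z^u\,vM_1\cdots M_uR,\tag{3}$$
where $v$ is a comparison and $M_u\in\mathcal M$. Such a sum has coefficients in $[-1,1]$ and $|f(0)|\ge\rho$. Lemma 1 therefore applies with $B=2H$ and $\Lambda=\lambda$. From now on, $N=4H\lambda$.

**Proof of Theorem 2.** For an $L$-periodic schedule, $Q^*$ is $L$-periodic by uniqueness, so it has an $L$-periodic greedy policy. Every $vQ_t^*$ is thus the value at $\gamma$ of a series (3) with an $L$-periodic matrix sequence. There are at most $n^2e^{n\lambda L}$ such series, over all schedules and phases.

Apply Lemma 1 to each with $\mu=\delta\,2^{-L-1}n^{-2}e^{-n\lambda L}$. The union $E_2$ of the excluded sets, over all $L\ge1$, has measure at most $\delta/2$. For $\gamma\in I\setminus E_2$,
$$-\log\operatorname{gap}(Q_t^*)\le N\log(220N/\mu)=O\big(H\lambda(n\lambda L+\log(1/\delta))\big).$$
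For $\gamma\in I\setminus(E_1\cup E_2)$, Lemma 5 now applies with $X=O(L)$. ∎

## Appendix C  Proof of Theorem 3

A *window of length $K$* is a tuple $(U_{t+1},\dots,U_{t+K})$ that occurs in some multi-frequency schedule. The following count is the usual one for codings of rotations.

**Lemma 6.** *There are at most $(K+1)^{4m}$ windows of length $K$.*

*Proof.* Consider one variable, with persistence $c$ and offset $o$. Put $\alpha=1/c\in(0,1]$, and let $y$ be the fractional part of $(t-o)/c$. The variable may change at time $t+j$ exactly when
$$\lfloor y+j\alpha\rfloor>\lfloor y+(j-1)\alpha\rfloor.$$
Its pattern is therefore determined by the signs of $y+j\alpha-l$ for integers $1\le l\le j\le K$. These expressions define $q=K(K+1)/2$ lines in the $(y,\alpha)$ plane. An arrangement of $q$ lines has at most $2q^2+1\le(K+1)^4$ faces of all dimensions. Multiplying over the variables proves the claim. ∎

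For a window $\omega=(\omega_1,\dots,\omega_K)$, define $Q_j^\omega(\gamma)$ by backward induction from $Q_K^\omega=0$, using $\omega_{j+1}$ as the update set in the step from $j+1$ to $j$. Each entry of $Q_j^\omega$ is a maximum of polynomials in $\gamma$ with coefficients in $[0,1]$, and so is $H^2$-Lipschitz on $I$. If $\omega=(U_{t+1},\dots,U_{t+K})$, then $Q_0^\omega=\mathcal T_t\cdots\mathcal T_{t+K-1}0$, and entrywise
$$0\le Q_t^*-Q_0^\omega\le H\gamma^K\le He^{-K/H}.\tag{4}$$

We need the gap of $Q_0^\omega$ to exceed this truncation error. A union bound over all $K$-step policies is too weak for that purpose. Lemma 3 allows us to consider far fewer policies.

Put $w=\lceil2HNn^2\lambda\rceil$. Let $K$ be the least multiple of $w$ that is at least $C_2HN(\beta w+\beta_0)$, where $C_2\ge2$ is a sufficiently large absolute constant.

**Lemma 7.** *There is a set $E_3\subset I$ of measure at most $\delta/2$ such that, for every $\gamma\in I\setminus(E_1\cup E_3)$ and every window $\omega$ of length $K$,*
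$$\operatorname{gap}(Q_0^\omega(\gamma))\ge2He^{-K/H}.$$

*Proof.* Partition $I$ into at most $3H^2/\varepsilon_w$ intervals of length at most $\varepsilon_w/(2H^2)$. In each interval $J$ not contained in $E_1$, fix a point $\gamma_J\notin E_1$.

Fix such a $J$ and a window $\omega$. Call $j\in\{0,\dots,K-1\}$ *uncertain* if $\operatorname{gap}(Q_j^\omega(\gamma_J))\le\varepsilon_w$. Applying Lemma 3 to the $K/w$ consecutive blocks of length $w$ shows that at most $nK/w$ indices are uncertain.

For $\gamma\in J$, each entry of $Q_j^\omega(\gamma)$ is within $\varepsilon_w/2$ of its value at $\gamma_J$. If $j$ is not uncertain, the strict order of the actions at each state is therefore constant on $J$, and so is the greedy rule. As $\gamma$ ranges over $J$, the number of possible sequences of greedy matrices $M_1,\dots,M_{K-1}$ is thus at most
$$|\mathcal M|^{nK/w}\le e^{n^2\lambda K/w}\le e^{K/(2HN)}.$$

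Let $\mathcal F$ consist of the polynomials (3), summed over $u<K$, that arise from these sequences as $J$, $\omega$ and $v$ vary. By Lemma 6,
$$|\mathcal F|\le\Phi:=\frac{3H^2}{\varepsilon_w}\,(K+1)^{4m}\,n^2\,e^{K/(2HN)}.$$
For every $\gamma\in I\setminus E_1$, each $vQ_0^\omega(\gamma)$ equals $f(\gamma)$ for some $f\in\mathcal F$.

Apply Lemma 1 to every $f\in\mathcal F$ with $\mu=\delta/(2\Phi)$, and let $E_3$ be the union of the excluded sets. For $\gamma\in I\setminus(E_1\cup E_3)$,
$$-\log\operatorname{gap}(Q_0^\omega(\gamma))\le N\log\frac{440N\Phi}\delta=\frac K{2H}+ND,$$
where
$$D=\beta w+\beta_0+4m\log(K+1)+\log(1320NH^2n^2/\delta).$$

It remains to check that $ND+\log(2H)\le K/(2H)$. Put $Z=\beta w+\beta_0$. Since $HN\le w\le Z$, we have $K+1\le3C_2Z^2$. Also $m\le2\lambda\le2\sqrt Z$. Hence $4m\log(K+1)=O(Z\log C_2)$. The last term of $D$ and $\log(2H)$ are both $O(Z)$. Thus
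$$ND+\log(2H)=O(NZ\log C_2),$$
with an implied constant independent of $C_2$. Since $K/(2H)\ge C_2NZ/2$, a large enough $C_2$ completes the proof. ∎

**Proof of Theorem 3.** Let $\gamma\in I\setminus(E_1\cup E_3)$. By Lemma 7 and (4), every multi-frequency schedule satisfies
$$\operatorname{gap}(Q_t^*)\ge He^{-K/H}\qquad\text{for all }t.$$
Since $K/H=O(Nw(\beta+\beta_0))$, Lemma 5 applies with $X=O(Nw)$. Finally, $Nw=O(H^3n^2\lambda^3)$, so $\log(2X)=O(\lambda)$. ∎

**Proof of Corollary 1.** Let $p\in(0,1)$, $\rho=p/(2\phi n^2)$ and $\delta=p/(2\phi)$. There are at most $n^2/2$ pairs of rewards, and each pair is within $\rho$ with probability at most $2\rho\phi$. So $\rho$-separation fails with probability at most $p/2$. Given $\rho$-separated rewards, $\gamma$ lies in the exceptional set of Theorem 3 with probability at most $p/2$. Hence, with probability at least $1-p$,
$$\kappa=O\big(n^4H^2\log^3(nH\phi/p)\big).$$
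Integrating this quantile bound over $p\in(0,1)$ proves the claim. ∎

**Proof of Corollary 2.** The number $K$ defined above has the stated order. By Lemma 7 and (4), $Q_0^\omega$ and $Q_t^*$ give the same strict order on the actions at each state. Their greedy rules therefore agree. Each of the $K$ backups costs $O(n(|\mathcal S|+|\mathcal A|))=O(n^2)$ operations. ∎

## Appendix D  Proof of Theorem 4

The states are $\mathsf{on}$ and $\mathsf{off}$, and $\mathsf{off}$ is absorbing. Actions are $(x,y)\in\{0,1\}^2$, with persistences $(1,L)$. In $\mathsf{on}$, choosing $x=1$ (*wait*) keeps the state, and choosing $x=0$ (*quit*) moves to $\mathsf{off}$. Let
$$5R(\mathsf{off},(x,y))=x+2y,\qquad5R(\mathsf{on},(x,y))=1+\sigma-\sigma\gamma_0x+3y.$$
Then $R\in[0,1]$ and $\operatorname{gap}(R)=\sigma\gamma_0/5$. We compute with the rewards $5R$, and put $\eta=\sigma(\gamma_0-\gamma)$, so that $0\le\eta<\gamma$.

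Relative to playing $x=1$ in $\mathsf{off}$ with the same $y$, waiting earns $\sigma(1-\gamma_0)+y$ and quitting earns $\sigma+y$. Waiting forever with $y=1$ therefore has relative value $\sigma+z_0$, where
$$z_0=\frac{1-\eta}{1-\gamma}>1.$$
It follows that, without persistence constraints, $(1,1)$ is the unique optimal action in both states.

Define $\pi^j$ as follows. It chooses $y=1$ whenever allowed. It chooses $x=1$, except in $\mathsf{on}$ when $y=0$ is being held. In that case, if the next update of $y$ is $d\in\{1,\dots,L-1\}$ steps away, it waits exactly when $d\le j$.

Whenever $y=1$ is held or can be chosen, $\pi^j$ attains the unconstrained optimum, so its action remains greedy. In $\mathsf{off}$, $x=1$ is always greedy. Only the decisions indexed by $d$ can change.

Let $\sigma+z_d$ be the relative value of $\pi^j$ at decision $d$. The value of waiting there minus that of quitting is
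$$\sigma(1-\gamma_0)+\gamma(\sigma+z_{d-1})-\sigma=\gamma z_{d-1}-\eta.$$
Hence $z_d=(\gamma^d-\eta)/(1-\gamma)$ for $d\le j$, and $z_d=0$ for $d>j$. The displayed difference is therefore $(\gamma^d-\eta)/(1-\gamma)$ for $d\le j+1$, and $-\eta\le0$ for $d>j+1$.

As long as $j+1\le L-1$ and $\gamma^{j+1}>\eta$, AP-PI moves from $\pi^j$ to $\pi^{j+1}$. This strictly increases $Q(\mathsf{on},(1,0))$ one time step before decision $j+1$, so $e_j>0$. Starting from $\pi^0$ proves the theorem. ∎

## Appendix E  Proof of Theorem 5

**The FA-MDP.** A state consists of a mode in $\{\mathsf W,\mathsf D,\mathsf Z\}$ and a register $p\in\{0,1\}^2$. Action $a\in\{0,1\}^2$ sets the next register to $a$. Rewards and mode transitions depend only on the mode and on $(u,v)=a\oplus p$.

| Mode | Reward | Next mode |
|---|---|---|
| $\mathsf W$ | $-u-2v$ | $\mathsf D$ if $u=1$, otherwise $\mathsf W$ |
| $\mathsf D$ | $v-2u$ | $\mathsf D$ with probability $2/3$, otherwise $\mathsf Z$ |
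| $\mathsf Z$ | $-u-2v$ | $\mathsf Z$ |

Adding $3$ and dividing by $4$ gives $1/4$-separated rewards in $[0,1]$ and does not change the runs. We compute with the rewards in the table.

After any transition, the register equals the previous action. Decisions at other pairs of previous action and state do not affect any $Q$-value, so we ignore them. Thus $u=1$ is available exactly when $1\in U_t$, and $v=1$ exactly when $2\in U_t$.

Consider policies that take $v=1$ in $\mathsf D$ whenever possible, take $u=1$ in $\mathsf W$ (*quit*) at a chosen set of times, and otherwise use zeros. Their state values do not depend on the register. So all their choices, except possibly whether to quit, are strictly greedy. With $d_t=\mathbf 1[2\in U_t]$ and $\xi=2\gamma/3\in[1/2,2/3)$, quitting at time $t$ is worth
$$g(t)=-1+\gamma\sum_{i\ge0}\xi^id_{t+1+i}.$$

**The schedule.** Let $J=\lfloor\log_2(L/80)\rfloor$ and $\ell_j=40\cdot2^j$ for $0\le j\le J$. Put $t_J=0$, $t_{j-1}=t_j+\ell_j$, and
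$$T_j=t_0-t_j=80(2^j-1)\le2\ell_j.$$
Variable 1 may change exactly at the times $t_j$ modulo $L$. The blocks $\{t_j+1,\dots,t_j+\ell_j\}$ are disjoint and lie in $\{1,\dots,L-1\}$.

Set $\theta_0=1/2$, and $\theta_j=(1-2^{-j})/4$ for $j\ge1$. Since $\xi\ge1/2$, the interval $[0,1/(1-\xi)]$ contains $[0,2]$ and is the union of its images under $x\mapsto\xi x$ and $x\mapsto1+\xi x$. Each of its points therefore has an expansion $\sum_{i\ge0}b_i\xi^i$ with $b_i\in\{0,1\}$.

On block $j$, let the $d_t$ be the first $\ell_j$ digits of an expansion of $(1+\gamma^{T_j}\theta_j)/\gamma\in[0,2]$. Set the remaining digits of the period to zero, and extend periodically. For $G_j=\gamma^{-T_j}g(t_j)$, we obtain
$$|G_j-\theta_j|\le3\xi^{\ell_j}\gamma^{-2\ell_j}\le3(8/9)^{\ell_j}<2^{-j}/16,$$
using $(8/9)^{40}<1/100$. Consequently,
$$0<G_1<\dots<G_J,\qquad G_0-G_j\ge1/8\quad(j\ge1).$$

**The run.** Let $\pi^k$ quit at $t_0$ and at the times $t_j$ with $j>k$, modulo $L$. Let $k<J$, and evaluate $\pi^k$. At $t_j$ with $j\ge1$, quitting is worth $\gamma^{T_j}G_j$. Waiting is worth $\gamma^{T_j}G_0$ if $j\le k+1$, and $\gamma^{T_j}G_{j-1}$ otherwise. At $t_0$, quitting is worth $G_0$ and waiting is worth at most $\gamma^LG_0$.

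AP-PI therefore moves from $\pi^k$ to $\pi^{k+1}$. Consider the action $(u,v)=(0,0)$ in mode $\mathsf W$ at time $t_{k+1}+L-1$. Its value increases by $\gamma^{T_{k+1}+1}(G_0-G_{k+1})$. After the rewards are rescaled,
$$e_k\ge\tfrac14\gamma^{T_{k+1}+1}(G_0-G_{k+1})\ge\gamma^{160\cdot2^k}/32.\qquad∎$$
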